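\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title[Hamiltonian maximization with $o(T)$ forbidden frequencies]{Approximate Hamiltonian maximization in the discrete time geometric maximum principle with $o(T)$ forbidden frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal control, Pontryagin maximum principle, smooth manifolds, frequency constraints, discrepancy}

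\begin{document}

\begin{abstract}
We study discrete time optimal control on smooth manifolds with pointwise state constraints, bounded action sets, and $\ell$ of the $T$ frequencies of the control forbidden. In place of the local inequality in the known maximum principle, we bound the amount by which the optimal actions fail to maximize a Hamiltonian over the whole action sets. For uniformly $C^{1,1}$ systems sampled with step $1/T$, the total failure tends to zero whenever $\ell/T\to0$ and $T\to\infty$. This needs no convexity: it suffices that the action sets contain a common set whose convex hull is a neighborhood of $0$, and the chords of whose path components span the control space. For a fixed action set with such a hull and finitely many path components, the spanning condition is necessary. Under a uniform interior cube condition the failure is $O(\sqrt{(\ell+1)/T})$, and this rate is sharp. The main tool is an $L^1$ sampling theorem, free of logarithms, for sequences with a prescribed spectrum.
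\end{abstract}

\maketitle

\section{Introduction}

In continuous time, the Pontryagin maximum principle (PMP) compares an optimal action with every other admissible action. Its discrete time counterpart, which goes back to Boltyanskii \cite{Bol}, compares it only with nearby ones, through a directional derivative along a tent. Without convexity an exact global comparison is false. For finely sampled systems one may still hope for an approximate one.

Frequency constraints make this hope doubtful. Global maximization comes from the possibility of switching rapidly between distant actions, and a constraint on the spectrum restricts such switching. It also consists of exact equalities, whose number may grow with the horizon.

Assif, Chatterjee and Banavar \cite{ACB} proved a discrete time PMP on smooth manifolds for problems with
\begin{enumerate}[label=(\Roman*)]
\item inequality constraints on the state at every instant,
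\item prescribed sets of actions, and
\item forbidden frequencies in the control sequence.
\end{enumerate}
They point out that their theorem contains neither a Hamiltonian nor a maximization condition. We supply both for the same problem, with an explicit error, when the action sets are bounded and satisfy one of the hypotheses (P), (S) of \S\ref{sec:setup}. Both hypotheses place $0$ inside the convex hull of the actions. Hypothesis (P) asks for paths whose chords span the control space, and covers spheres in dimension at least two. Hypothesis (S) asks for interior cubes at every point and scale, and covers finite unions of convex bodies.

Suppose that $\ell$ of the $T$ frequencies are forbidden. For uniformly $C^{1,1}$ systems sampled with step $1/T$, the sum over time of the maximization defects is at most a constant times
\[
\Bigl(\frac{1+\min\{\sqrt{\ell T},\,\ell\log 2T\}}{T}\Bigr)^{1/2}\ \text{ under (P)},
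\qquad
\Bigl(\frac{1+\ell}{T}\Bigr)^{1/2}\ \text{ under (S)}.
\]
The trivial bound is of order one. Thus any $o(T)$ frequencies may be forbidden, wherever they lie. We show that the second rate is attained, so no positive density can replace $o(T)$. We also show that the spanning condition is necessary for sets with finitely many path components.

The proof has three ingredients:
\begin{enumerate}[label=(Step \arabic*),leftmargin=*]
\item small sets of instants that reproduce, with equal weights, the $L^1$ norm of every sequence whose spectrum lies in the forbidden set;
\item a rounding of relaxed controls to ordinary ones that meets the frequency constraints exactly;
\item separation of convex sets.
\end{enumerate}

Frequency constraints were introduced into the PMP in \cite{PC}, and were treated on matrix Lie groups in \cite{KPPCB}. Exact maximization is proved in \cite[Corollary 3.2]{PC} and, on manifolds without frequency constraints, in \cite[Theorem 3.2]{KG}. Both results need a control-affine structure, convex costs and convex action sets. The closest nonconvex result is the approximate maximum principle of Mordukhovich and Shvartsman \cite{MS04,MS13}. It concerns Euler schemes in Euclidean space with a fixed number of endpoint constraints. It holds at every instant and allows some nonsmooth data, but it relaxes the equalities and assumes a properness property of the optimal controls. Our estimate is summed over instants, assumes nothing about the optimal control, and keeps a growing number of equalities exact.

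Several ideas in the proof are borrowed. Bounding a duality gap by rounding is the Shapley--Folkman method \cite{AE}, and our sweep over time is that of B\'ar\'any and Grinberg \cite{BG}. These leave $O(\ell)$ instants unrounded, which does not suffice here, because the frequency multiplier can be concentrated on $T/\ell$ instants. Lemma \ref{l:signs} and its proof are due to Karingula and Lovett \cite{KL}, following Guo, Fang and Lu \cite{GFL}. Lemma \ref{l:select} is the halving argument of \cite{LSV}. Random $L^1$ sampling with a logarithmic loss follows Talagrand \cite{Tal}. The idea of comparing the volumes obtained by adding and subtracting a segment comes from the work of Reis and Rothvoss \cite{RR} on weighted $\ell_1$ sparsifiers.\footnote{The preprints \cite{GFL,KL,RR} are cited from memory and for attribution only. Everything needed from them is proved below.} We combine it with Pr\'ekopa's theorem and translation invariance to obtain equal weights with no logarithm (Proposition \ref{p:sampling}).

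\section{Preliminaries}\label{sec:prelim}

Sequences are indexed by $t=0,\dots,T-1$ and paired by $\ip uq=\sum_t\ip{u_t}{q_t}$. We write $e_t$ for the coordinate vectors of $\R^T$, $\one_S$ for the indicator of $S$, and $\one$ for a vector of ones. The symbols $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ denote the Euclidean, sum and maximum norms, and $\|q\|_1=\sum_t|q_t|_1$. We use the following standard facts.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Volume is log-concave under Minkowski combinations of convex bodies (Brunn--Minkowski), and marginals of log-concave functions are log-concave \cite{Pre}.
\item A continuous self-map $\Psi$ of a Euclidean space with $\ip{\Psi(q)}q>0$ for all large $q$ has a zero. This is a form of Brouwer's theorem.
\item Let $\xi_t$ be Bernoulli variables of mean $\rho$ and $\epsilon_t$ random signs, all independent. For bounded $Q\subset\R^T$, symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT} give
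\begin{equation}\label{e:contraction}
\Ex\sup_{q\in Q}\Bigl|\sum_t(\xi_t-\rho)|q_t|\Bigr|\le4\,\Ex\sup_{q\in Q}\Bigl|\sum_t\epsilon_t\xi_tq_t\Bigr|.
\end{equation}
\item If each of $Y_1,\dots,Y_T$ is a sum of independent centered variables bounded by $b$, of total variance at most $v$, then \cite[Chapter 2]{BLM}
\begin{equation}\label{e:bernstein}
\Ex\max_s|Y_s|\le\sqrt{2v\log2T}+b\log2T.
\end{equation}
\end{itemize}

For a probability measure $P$ on a Euclidean space, let $\tau_P(v)\in[0,1]$ be the total variation distance between $P$ and its translate by $v$. For a product measure, this distance is at most the sum of the distances for the factors.

\begin{lemma}[\cite{KL}]\label{l:signs}
Let $P$ have compact support and mean $z$, and let $\tau_P(6v_i)\le1/3$ for $i=1,\dots,N$. Then $z+\sum_i\epsilon_iv_i\in\conv\supp P$ for some signs $\epsilon_i=\pm1$.
\end{lemma}

\begin{proof}
We use induction on $N$, in all dimensions at once. The case $N=0$ is clear. Let $P_\pm$ be the translates of $P$ by $\pm3v_N$. Add a coordinate, and let $P'$ consist of $\frac12\max(P_+,P_-)$ at height $0$ and $\frac12\min(P_+,P_-)$ at height $1$. This is a probability measure with mean $(z,b)$, where $b=\frac12(1-\tau_P(6v_N))\ge1/3$. Sorting a pair of numbers is nonexpansive for $|\cdot|_1$, so $\tau_{P'}((v,0))\le\tau_P(v)$ for all $v$.

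By induction, for some $z'=z+\sum_{i<N}\epsilon_iv_i$ the point $(z',b)$ is a convex combination of points of $\supp P'$. Those at height $1$ have total weight $b$. If $(x,0)\in\supp P'$, then one of $x\pm3v_N$ lies in $\supp P$. If $(x,1)\in\supp P'$, then both do. Hence there is $a$ with $|a|\le1-b$ such that $z'+3sv_N\in\conv\supp P$ for all $s\in[a-b,a+b]$. This interval contains $1/3$ or $-1/3$.
\end{proof}

\begin{lemma}\label{l:select}
Let $P$ have compact support and mean zero. Let $W_t$ be finite sets with $\tau_P(6(w-w'))\le1/3$ for all $w,w'\in W_t$, and let $z_t\in\conv W_t$. Then there are $w_t\in W_t$ with $\sum_t(w_t-z_t)\in\conv\supp P$.
\end{lemma}

\begin{proof}
The set $K=\conv\supp P$ is closed and there are finitely many selections. So we may assume that each $z_t$ is the average of a list of $2^j$ points of $W_t$. Pair the entries of each list and keep one from each pair. A pair $w,w'$ changes the sum of the averages by $\pm2^{-j}(w-w')$. By Lemma \ref{l:signs} we can make the total change lie in $2^{-j}K$. Repeat until the lists are singletons. As $K$ is convex and contains $0$, the sum of all the changes lies in $K$.
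\end{proof}

\section{Problem setup}\label{sec:setup}

Let $M$ be a smooth $n$-manifold. As in \cite{ACB}, we use Whitney's theorem to regard $M$ as a closed submanifold of some $\R^d$. Let $f_t:M\times\R^m\to M$, $c_t:M\times\R^m\to\R$, $c_T:M\to\R$ and $g_t:M\to\R^{r_t}$ be continuously differentiable. The action sets are bounded, and after scaling $U_t\subset[-1,1]^m$. For $j=1,\dots,m$ let $\Omega_j=-\Omega_j\subset\Z/T\Z$ be the frequencies forbidden to the $j$th component of the control. The problem is
\begin{equation}\label{e:problem}
\begin{aligned}
&\text{minimize}&&J(u)=\sum_{t=0}^{T-1}c_t(x_t,u_t)+c_T(x_T)\\
&\text{subject to}&&
\begin{cases}
x_0=\bar x,\quad x_{t+1}=f_t(x_t,u_t),\quad u_t\in U_t&(0\le t<T),\\
g_t(x_t)\le0&(1\le t\le T),\\
\sum_tu_t^je^{-2\pi\mathrm i\xi t/T}=0&(\xi\in\Omega_j,\ 1\le j\le m).
\end{cases}
\end{aligned}
\end{equation}
Put $\Omega=\bigcup_j\Omega_j$, $\ell=|\Omega|$ and $\delta=\ell/T$. Let $\F$ be the space of $\R^m$-valued sequences whose $j$th component has its spectrum in $\Omega_j$ for every $j$. The frequency constraints say that $u\perp\F$. When they are written as $\sum_tF_tu_t=0$, as in \cite{ACB}, the elements of $\F$ are the sequences $(F_t^\top\nu)_t$.

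We consider two hypotheses on the action sets.
\begin{itemize}[leftmargin=2.5em]
\item[(P)] All $U_t$ contain a set $U_\circ$ such that $0$ is interior to $\conv U_\circ$, and the differences $w-w'$ of points joined by a continuous path in $U_\circ$ span $\R^m$.
\item[(S)] There is $\kappa\in(0,1]$ such that, for all $t$, $[-\kappa,\kappa]^m\subset\conv U_t$, and for all $w\in U_t$ and $s\in(0,1]$ the set $U_t$ contains a cube $w'+[-\kappa s,\kappa s]^m$ with $|w'-w|_\infty\le s$.
\end{itemize}
For instance, the unit circle and $\{-1\}\cup[\frac12,1]$ satisfy (P), and $[-1,-\frac12]\cup[\frac12,1]$ satisfies (S). Set
\[
\vartheta=1+\min\{\sqrt{\ell T},\,\ell\log2T\}\ \text{ under (P)},\qquad\vartheta=1+\ell\ \text{ under (S)}.
\]

Fix an optimal state-action trajectory $(x^*,u^*)$. Derivatives written without arguments are evaluated along it. Let $A_t=D_xf_t:T_{x_t^*}M\to T_{x_{t+1}^*}M$, and let $b_t(w)$ be the orthogonal projection of $f_t(x_t^*,w)-x_{t+1}^*$ onto $T_{x_{t+1}^*}M$. Write
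\[
G(u)=\bigl(J(u)-J(u^*),\,g_1(x_1),\dots,g_T(x_T)\bigr).
\]
The first order effect on $G$ of using the action $w$ at time $t$ is
\[
a_t(w)=\Bigl(c_t(x_t^*,w)-c_t(x_t^*,u_t^*)+\sum_{s=t+1}^T\ip{d_xc_s}{z_s},\ Dg_1z_1,\dots,Dg_Tz_T\Bigr),
\]
where $z_s=0$ for $s\le t$, $z_{t+1}=b_t(w)$, and $z_{s+1}=A_sz_s$ for $s>t$. Let $\sigma>0$ be a common Lipschitz constant of the maps $a_t$ on $U_t$, for the maximum norms. Define the linearization error
\[
R(s)=\sup\Bigl\{\Bigl|G(u)-\sum_ta_t(u_t)\Bigr|_\infty:\ u_t\in U_t,\ \sum_t|u_t-u_t^*|_\infty\le s\Bigr\}.
\]

We call the problem \emph{sampled, with bound $B$}, if the following holds with $h=1/T$. On $M\times[-1,1]^m$ we have $f_t(x,w)=x+hv_t(x,w)$ and $c_t=hl_t$ for $t<T$. Moreover $v_t$, $l_t$, $c_T$ and the components of $g_t$ extend to $x\in\R^d$ so that they and their first derivatives are bounded by $B$ and $B$-Lipschitz. Smooth one-step schemes on a compact manifold, with fixed smooth costs and constraints, have this form with $B$ independent of $T$.

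\section{Main result}\label{sec:main}

Given $\eta\in\R$, $q\in\F$ and covectors $p_t\in T^*_{x_t^*}M$, define the \emph{Hamiltonian} and its \emph{defect} by
\[
H_t(w)=\ip{p_{t+1}}{b_t(w)}-\eta\,c_t(x_t^*,w)+\ip{q_t}w,\qquad
\Delta_t=\sup_{w\in U_t}H_t(w)-H_t(u_t^*)\ge0.
\]

\begin{theorem}[Global PMP on smooth manifolds]\label{t:main}
Assume \textup{(P)} or \textup{(S)}. There is a constant $C_0$, depending only on $n$, $m$, and $U_\circ$ or $\kappa$, with the following property. Let $(x^*,u^*)$ be optimal for \eqref{e:problem}, let $k\in\{1,\dots,T\}$, and put
\[
\mathcal R_k=R(2k+C_0\vartheta)+C_0\vartheta\sigma .
\]
Then there exist covectors $p_t\in T_{x_t^*}^*M$ and multipliers $\mu_t\in\R^{r_t}$ for $1\le t\le T$, and a pair $(\eta,q)\in\R\times\F$, that satisfy:
\begin{enumerate}[label=\textup{(PMP-\roman*)},leftmargin=*]
\item\label{c:sign} non-negativity: $\eta\ge0$ and $\mu_t\ge0$;
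\item\label{c:norm} non-triviality: $\eta+\sum_t|\mu_t|_1=1$;
\item\label{c:adj} adjoint dynamics: $p_t=A_t^*p_{t+1}-\eta\,d_xc_t-(Dg_t)^*\mu_t$ for $1\le t<T$;
\item\label{c:trans} transversality: $p_T=-\eta\,dc_T-(Dg_T)^*\mu_T$;
\item\label{c:max} approximate global maximization: $\sum_{t\in I}\Delta_t\le\mathcal R_k$ for every set $I$ of at most $k$ instants;
\item\label{c:slack} approximate complementary slackness: $\sum_t|\ip{\mu_t}{g_t(x_t^*)}|\le\mathcal R_k$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rate]\label{t:rate}
Assume in addition that the problem is sampled, with bound $B$. For $k=\min\{T,\lceil\sqrt{\vartheta T}\,\rceil\}$ and a suitable $\sigma$, the multipliers of Theorem \ref{t:main} satisfy
\[
\mathcal R_k\le C\,\frac\vartheta T,\qquad\sum_{t=0}^{T-1}\Delta_t\le C\sqrt{\frac\vartheta T}.
\]
Here $C$ depends only on $B$, the embedded manifold, $\bar x$, $m$, and $U_\circ$ or $\kappa$. In particular, the total defect tends to zero as $(\ell+1)/T\to0$, uniformly in the location of the forbidden frequencies and in the number of state constraints.
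\end{theorem}

\begin{theorem}[Sharpness]\label{t:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item There is a sampled problem with fixed data and $U_t=[-1,1]^2$ with the following property. Whenever $T/(\ell+1)$ is an odd integer greater than $1$, one can forbid $\ell$ frequencies so that an optimal trajectory exists, and
\[
\sum_t\Delta_t\ge\frac1{10}\sqrt{\frac{\ell+1}T}
\]
for every optimal trajectory and all multipliers satisfying \ref{c:sign}--\ref{c:trans}.
\item Let $U\subset[-1,1]^m$ have finitely many path components, with $0$ interior to $\conv U$, and suppose that the spanning condition in \textup{(P)} fails for $U$. Then there are $c,B>0$ such that, for every large prime $T$, some sampled problem with bound $B$, $U_t=U$ and $\ell=2$ has an optimal trajectory with $\sum_t\Delta_t\ge c$ for all multipliers satisfying \ref{c:sign}--\ref{c:trans}.
\end{enumerate}
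\end{theorem}

The three theorems are proved in \S\ref{sec:proof}.

\subsection*{Discussion}

\begin{remark}
Conditions \ref{c:sign}, \ref{c:adj} and \ref{c:trans} are those of \cite{ACB}. Condition \ref{c:norm} is stronger, since the frequency multiplier alone cannot satisfy it. Condition \ref{c:max} tests all of $U_t$, including components that do not contain $u_t^*$. The price is the error term and the hypothesis (P) or (S). Theorem \ref{t:sharp} shows that neither can be dropped.
\end{remark}

\begin{remark}
In a sampled problem the natural scale of $\Delta_t$ is $h$. By \ref{c:max} and Theorem \ref{t:rate}, if $s\ge2C\sqrt{\vartheta/T}$, then $\Delta_t\le sh$ at all but $C\vartheta/s$ instants. Indeed $k\ge\sqrt{\vartheta T/2}$, so there cannot be $k$ exceptions, and \ref{c:max} then applies to the set of all exceptions.
\end{remark}

\begin{remark}
The tent inequality of \cite{ACB} cannot in general be added to our list, because it may force different multipliers. Take $x_0=0$, $x_{t+1}=x_t+hu_t$, $U_t=[-1,1]$, $\ell=0$ and $T\equiv1\pmod4$. Minimize $h\sum_t(1-u_t^2)-3x_T$ subject to $x_T\le1/2$. For fixed $s=\sum_tu_t$, strict concavity shows that $\sum_t(1-u_t^2)$ is least when at most one action differs from $\pm1$. The least value $1-\operatorname{dist}(s,2\Z)^2$ is $2$-Lipschitz in $s$. So $x_T^*=1/2$, and one action equals $1/2$. Stationarity at that instant forces $p_t=3\eta-\mu_T=-\eta$, whence $\eta=1/5$. Comparison with $w=-1$ gives $\sum_t\Delta_t\ge3/10$. The multipliers of Theorem \ref{t:rate} give $O(T^{-1/2})$.
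\end{remark}

\begin{remark}
Under (P) the threshold $\ell=o(T)$ is exact, and the rate is within a factor $O(\sqrt{\log2T})$ of the lower bound in Theorem \ref{t:sharp}(a). We do not know whether the rate $\sqrt{(\ell+1)/T}$ holds under (P) alone.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

Steps 1--3 prove Theorem \ref{t:main}, and the last two subsections prove Theorems \ref{t:rate} and \ref{t:sharp}. The letter $C$ denotes constants with the dependence allowed in the statement being proved.

Let $E\subset\R^T$ be the space of real sequences with spectrum in $\Omega$. It has dimension $\ell$, it is invariant under cyclic shifts, and $\F\subset E^m$. Let $\Pi$ be the orthogonal projection onto $E$, applied componentwise to $\R^m$-valued sequences. For such a sequence $r$, put
\begin{equation}\label{e:dual}
\|r\|_*=\max\{\ip rq:q\in E^m,\ \|q\|_1\le1\}=\min\{\max_t|r'_t|_\infty:\Pi r'=\Pi r\}.
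\end{equation}
The second equality is the Hahn--Banach theorem.

\subsection{Step 1}
In this step $\ell\ge1$. For $z\in\R^T$ define
\[
K(z)=\Bigl\{\zeta\in E:\ip\zeta q\le\sum_tz_t|q_t|\text{ for all }q\in E\Bigr\},\qquad V(z)=\vol_\ell K(z).
\]
The function $V$ is nondecreasing in each coordinate, positively homogeneous of degree $\ell$, and invariant under cyclic shifts. It is positive when all $z_t>0$, and it is log-concave by Brunn--Minkowski. Since $K(z)$ is symmetric and convex,
\begin{equation}\label{e:positive}
V(z)>0\quad\Longrightarrow\quad\sum_tz_t|q_t|\ge0\ \text{ for all }q\in E.
\end{equation}
Let $s>0$ and $Y=[-s\Pi e_t,s\Pi e_t]$. Then $K(z+se_t)\supset K(z)+Y$ and $K(z-se_t)\supset\{\zeta:\zeta+Y\subset K(z)\}$. The first operation lengthens each chord of $K(z)$ parallel to $Y$ by the length of $Y$. The second shortens it by at most that length. Therefore
\begin{equation}\label{e:midpoint}
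V(z+se_t)+V(z-se_t)\ge2V(z).
\end{equation}

\begin{lemma}\label{l:density}
Suppose that $\varepsilon=200\sqrt\delta\le1$. There is an even, compactly supported probability measure $P$ on the closed convex set
\[
Q=\Bigl\{x\in\R^T:\Bigl|\sum_tx_t|q_t|\Bigr|\le\varepsilon\|q\|_1\text{ for all }q\in E\Bigr\}
\]
such that $\tau_P(6e_t)\le1/6$ for every $t$.
\end{lemma}

\begin{proof}
Let $\beta=1/\delta$ and $\mathcal C=[-1000,1000]^T$. For $y\in\R^T$ put
\[
\Phi(y)=\int_{\mathcal C}V(y+x)^\beta V(y-x)^\beta\,dx .
\]
This function is shift invariant, and log-concave by Pr\'ekopa's theorem. A change of variables gives $\Phi(\lambda y)\le\lambda^{2\beta\ell+T}\Phi(y)=\lambda^{3T}\Phi(y)$ for $\lambda\ge1$. From now on let $y=\varepsilon\one$, so that $\Phi(y)>0$. The $T$ numbers $\Phi(y+3e_t)$ are equal, and log-concavity gives
\begin{equation}\label{e:Phi}
\Phi(y+3e_t)\le\Phi\Bigl(y+\frac3T\one\Bigr)\le\Bigl(1+\frac3{\varepsilon T}\Bigr)^{3T}\Phi(y)\le e^{9/\varepsilon}\Phi(y).
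\end{equation}

Let $P$ have the density $\psi(x)=\one_{\mathcal C}(x)V(y+x)^\beta V(y-x)^\beta/\Phi(y)$. It is even and log-concave, and it is supported in $Q$ by \eqref{e:positive}. Fix $t$. Where $\psi(x)>0$, define $a_\pm\ge0$ and $X\ge0$ by
\[
1+a_\pm=\frac{V(y\pm x+3e_t)}{V(y\pm x)},\qquad X=\log(1+a_+)+\log(1+a_-).
\]
By \eqref{e:Phi}, $\Ex_Pe^{\beta X}\le e^{9/\varepsilon}$. Hence $P(X>9\delta/\varepsilon+s)\le e^{-\beta s}$ for $s\ge0$, and
\[
\Ex_PX^2\le2(9\delta/\varepsilon)^2+4\delta^2.
\]
Put $\hat a_\pm=\min\{a_\pm,1\}$. Then $\hat a_+^2+\hat a_-^2\le X^2/\log^22\le2.1X^2$. By \eqref{e:midpoint},
\[
V(y\pm x+3e_t)\,V(y\pm x-3e_t)\ge(1-\hat a_\pm^2)\,V(y\pm x)^2 .
\]
So, if $\psi(x)>0$ and $|x_t|\le997$, Bernoulli's inequality gives
\[
\frac{\sqrt{\psi(x+3e_t)\psi(x-3e_t)}}{\psi(x)}\ge\bigl((1-\hat a_+^2)(1-\hat a_-^2)\bigr)^{\beta/2}\ge1-1.05\,\beta X^2 .
\]
The marginal density of $x_t$ is even and log-concave, so it is nonincreasing on $[0,1000]$. Thus $P(|x_t|>997)\le0.003$. Since $\delta\le1/40000$, the integral $\mathcal A=\int\sqrt{\psi(x+3e_t)\psi(x-3e_t)}\,dx$ satisfies
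\[
1-\mathcal A\le0.003+171\,\delta/\varepsilon^2+4.2\,\delta<1/72 .
\]
By Cauchy--Schwarz, $\tau_P(6e_t)\le\sqrt{1-\mathcal A^2}\le\sqrt{2(1-\mathcal A)}\le1/6$.
\end{proof}

\begin{proposition}[$L^1$ sampling]\label{p:sampling}
For every integer $N\ge1$ and every $\omega\in(0,1)$ there is $C=C(N,\omega)$ with the following property. If $C\min\{\sqrt\delta,\delta\log2T\}\le\rho\le1/N$, then there are disjoint sets of instants $S_1,\dots,S_N$ with $|S_j|\le2\rho T$ and
\begin{equation}\label{e:sampling}
(1-\omega)\rho\|q\|_1\le\sum_{t\in S_j}|q_t|\le(1+\omega)\rho\|q\|_1\qquad(q\in E,\ 1\le j\le N).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\omega\rho\ge200\sqrt\delta$. Take the product of $N$ copies of the measure in Lemma \ref{l:density}. Let $W_t\subset(\R^T)^N$ consist of $0$ and the $N$ vectors having $e_t$ in one slot and $0$ in the others. Two points of $W_t$ differ in at most two slots, so Lemma \ref{l:select} applies to $z_t=(\rho e_t,\dots,\rho e_t)$. It yields disjoint sets with $\one_{S_j}-\rho\one\in Q$, which gives \eqref{e:sampling}.

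Suppose next that $\rho\ge C\delta\log2T$. Assign the instants independently, each to $S_j$ with probability $\rho$ for every $j$, and otherwise to no set. The entries of $\Pi$ are bounded by $\delta$, and each row has squared length $\delta$. Also $|\ip rq|\le|\Pi r|_\infty\|q\|_1$ for $r\in\R^T$ and $q\in E$. By \eqref{e:contraction} and \eqref{e:bernstein},
\[
\Ex\sum_{j=1}^N\ \sup_{q\in E,\,\|q\|_1\le1}\Bigl|\sum_{t\in S_j}|q_t|-\rho\|q\|_1\Bigr|\le4N\bigl(\sqrt{2\rho\delta\log2T}+\delta\log2T\bigr).
\]
This is at most $\omega\rho$ for large $C$, so some assignment satisfies \eqref{e:sampling}.

In both cases, averaging \eqref{e:sampling} over the cyclic shifts of one nonzero $q$ gives $|S_j|\le2\rho T$.
\end{proof}

\subsection{Step 2}
A \emph{relaxed control} is a sequence $\alpha$ of finitely supported probability measures $\alpha_t$ on $U_t$. We write $\bar\alpha$ for the sequence of their means, and identify ordinary controls with sequences of point masses. Put
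\[
\mathcal L(\alpha)=\sum_t\int\bigl(\sigma^{-1}a_t(w),\ |w-u_t^*|_\infty\bigr)\,d\alpha_t(w).
\]
Each integrand is $1$-Lipschitz for the maximum norms, so it oscillates by at most $2$ on $U_t$. We first round with a small error in the spectrum.

\begin{lemma}\label{l:near}
For every relaxed control $\alpha$ there are $u_t\in\supp\alpha_t$ such that
\[
|\mathcal L(u)-\mathcal L(\alpha)|_\infty\le2(n+m\ell+2),\qquad\|u-\bar\alpha\|_*\le18m\delta .
\]
\end{lemma}

\begin{proof}
Put $D=n+m\ell+2$. Let $z_0(\alpha)=0$ and $z_{t+1}(\alpha)=A_tz_t(\alpha)+\int b_t\,d\alpha_t$. The block of $\mathcal L(\alpha)$ belonging to $g_s$ is $\sigma^{-1}Dg_sz_s(\alpha)$. Let $L_s(\alpha)$ consist of $z_s(\alpha)$, of $\Pi(\bar\alpha\one_{\{t<s\}})$, and of the contributions of the instants $t<s$ to the first and last components of $\mathcal L(\alpha)$. This is a linear function of $\alpha_0,\dots,\alpha_{s-1}$, with values in a space of dimension $D$.

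Starting from $\alpha^0=\alpha$, we obtain $\alpha^s$ from $\alpha^{s-1}$ as follows. Suppose that more than $D$ of the measures with $t<s$ are not point masses. Then their positive weights admit a nonzero perturbation that preserves $L_s$ and each total mass. Follow it until a weight vanishes, and repeat until at most $D$ such measures remain. Supports only shrink in this process. For $i\le s$, the value of $L_s$ is determined by $L_i$ and the measures with $i\le t<s$. Hence $L_s(\alpha^s)=L_s(\alpha)$.

Let $u_t\in\supp\alpha_t^T$ be arbitrary. For all but $D$ instants $t<s$, the measure $\alpha_t^s$ is the point mass at $u_t$. So the block of $\mathcal L(u)-\mathcal L(\alpha)$ belonging to $g_s$ is bounded by $2D$. Taking $s=T$ gives the same bound for the first and last components. This finishes the proof if $\ell=0$.

If $\ell\ge1$, let $P$ be uniform on $K(\one)=\Pi[-1,1]^T$. Let $\nu$ be $|\Pi e_t|$ times the $(\ell-1)$-volume of the projection of $K(\one)$ along $\Pi e_t$, divided by $V(\one)$. Integration over chords gives $\tau_P(s\Pi e_t)\le|s|\nu$, and $V(\one+se_t)=(1+2s\nu)V(\one)$ for $s>0$. As in \eqref{e:Phi}, $V(\one+se_t)\le(1+s/T)^\ell V(\one)$. Letting $s\downarrow0$ gives $\nu\le\delta/2$.

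Consequently the uniform measure on $(18m\delta K(\one))^m$ satisfies the hypothesis of Lemma \ref{l:select} for the sets $W_t=\{(w^1\Pi e_t,\dots,w^m\Pi e_t):w\in\supp\alpha_t^T\}$. Indeed, the relevant distances are at most $m\cdot12\nu/(18m\delta)\le1/3$. Since $\Pi\bar\alpha^T=\Pi\bar\alpha$, that lemma selects $u$ with $\|u-\bar\alpha\|_*\le18m\delta$.
\end{proof}

Under (P), the remaining error is removed by moving a few actions along paths. The next lemma says how to move them.

\begin{lemma}\label{l:switch}
Under \textup{(P)} there are continuous maps $\gamma_j:\R^m\to U_\circ$, points $o_j\in[-1,1]^m$ and functions $\varphi_j$, for $j=1,\dots,N$, and a constant $C$, all depending only on $U_\circ$, such that
\[
\ip p{\gamma_j(p)-o_j}\ge\varphi_j(p)-C,\qquad\sum_j\varphi_j(p)\ge|p|_1\qquad(p\in\R^m).
\]
Each $\varphi_j$ is a finite linear combination of absolute values of linear forms.
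\end{lemma}

\begin{proof}
Choose paths $\pi_1,\dots,\pi_m:[-1,1]\to U_\circ$ whose half-chords $\chi_i=\frac12(\pi_i(1)-\pi_i(-1))$ form a basis. Choose $b>0$ with $\sum_i|\ip{\chi_i}p|\ge3mb|p|_1$ for all $p$, and an integer $N_0$ with $mbN_0\ge2m$. Let $N=mN_0$. Choose $v_1,\dots,v_N$, any $m$ of them linearly independent, with $N_0$ of them attached to each $\chi_i$ and satisfying $|v_j-\chi_i|_\infty\le b$. If $\Lambda$ is large, then for every $p$ at most $m-1$ indices $j$ satisfy $\Lambda|\ip{v_j}p|<|p|_1$.

For $v_j$ attached to $\chi_i$, put $o_j=\frac12(\pi_i(1)+\pi_i(-1))$ and
\begin{align*}
\gamma_j(p)&=\pi_i\bigl(\max\{-1,\min\{1,\ip{v_j}p\}\}\bigr),\\
\varphi_j(p)&=|\ip{v_j}p|-b|p|_1-2\sum_{k=1}^m\bigl(|p^k|-\Lambda|\ip{v_j}p|\bigr)_+ .
\end{align*}
The identity $2(|s|-|s'|)_+=|s+s'|+|s-s'|-2|s'|$ shows that $\varphi_j$ has the required form.

If $|\ip{v_j}p|\ge1$, then $\ip p{\gamma_j(p)-o_j}=\operatorname{sgn}\ip{v_j}p\,\ip{\chi_i}p\ge\varphi_j(p)$. Otherwise $\ip p{\gamma_j(p)-o_j}\ge-2|p|_1\ge\varphi_j(p)-1-2m\Lambda$. Finally, the sum over $k$ is at most $|p|_1$, and it vanishes for all but $m-1$ indices $j$. Thus $\sum_j\varphi_j(p)\ge(mbN_0-2(m-1))|p|_1\ge|p|_1$.
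\end{proof}

\begin{proposition}[Exact rounding]\label{p:exact}
Assume \textup{(P)} or \textup{(S)}. For every relaxed control $\alpha$ with $\bar\alpha\perp\F$ there are $u_t\in U_t$ with $u\perp\F$ and $|\mathcal L(u)-\mathcal L(\alpha)|_\infty\le C_0\vartheta$. Here $C_0$ depends only on $n$, $m$, and $U_\circ$ or $\kappa$.
\end{proposition}

\begin{proof}
If $\ell=0$, use Lemma \ref{l:near}. The choice $u=u^*$ always has error at most $2T$. So we may assume that $\ell\ge1$ and that $\vartheta/T$ is below any fixed positive constant. In both cases we find a small $\theta$ and a control $u$ with $\Pi u=(1-\theta)\Pi\bar\alpha$. This implies $u\perp\F$.

\emph{Hypothesis \textup{(S)}.} Put $s=18m\delta/\kappa$ and $\theta=2s/\kappa$. We may assume $s\le\kappa/4$. Let $U'_t$ be the set of $w'$ with $w'+[-\kappa s,\kappa s]^m\subset U_t$. Every point of $U_t$ is within $s$ of $U_t'$. So the support function of $U'_t$ is at least $(\kappa-s)|\cdot|_1$, and $\conv U_t'\supset[-\kappa/2,\kappa/2]^m$.

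Move each atom of $\alpha_t$ by at most $s$ into $U'_t$. This changes the mean by a vector $r_t$ with $|r_t|_\infty\le s$. Let $\alpha'_t$ be $1-\theta$ times the moved measure, plus $\theta$ times a finitely supported probability measure on $U'_t$ with mean $-(1-\theta)r_t/\theta$. Then $\bar\alpha'=(1-\theta)\bar\alpha$. Lemma \ref{l:near} gives $u'_t\in U_t'$ with $\|u'-\bar\alpha'\|_*\le\kappa s$. By \eqref{e:dual} there is $u$ with $\Pi u=\Pi\bar\alpha'$ and $|u_t-u_t'|_\infty\le\kappa s$, so that $u_t\in U_t$. The total change in $\mathcal L$ is at most $(s+2\theta+\kappa s)T+2(n+m\ell+2)\le C_0\vartheta$.

\emph{Hypothesis \textup{(P)}.} Take the objects of Lemma \ref{l:switch}, and $\kappa\in(0,1]$ with $[-\kappa,\kappa]^m\subset\conv U_\circ$. If $q\in E^m$, every linear form in $q_t$ defines an element of $E$. So for small enough $\omega$, depending only on $U_\circ$, \eqref{e:sampling} implies
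\begin{equation}\label{e:coercive}
\sum_j\sum_{t\in S_j}\varphi_j(q_t)\ge\rho\sum_t\sum_j\varphi_j(q_t)-\frac\rho2\|q\|_1\ge\frac\rho2\|q\|_1\qquad(q\in E^m).
\end{equation}
Let $\rho=C\min\{\sqrt\delta,\delta\log2T\}$, with $C$ large enough for Proposition \ref{p:sampling} and for $\rho>36m\delta$. Put $\theta=8N\rho/\kappa$. We may assume $\theta\le1$. Take the sets $S_j$ of that proposition, let $S$ be their union, and let $o$ be the sequence equal to $o_j$ on $S_j$ and to $0$ off $S$.

We first compensate for giving up the instants in $S$. For $q\in E^m$ we have $\|q\one_S\|_1\le2N\rho\|q\|_1\le4N\rho\|q\one_{S^c}\|_1$. Hence $r=(1-\theta)\bar\alpha\one_S-o$ satisfies $|\ip rq|\le\theta\kappa\|q\one_{S^c}\|_1$. By Hahn--Banach there is a sequence $w$, vanishing on $S$, with $|w_t|_\infty\le\kappa$ and $\Pi(\theta w)=\Pi r$. For $t\notin S$ let $\alpha_t'=(1-\theta)\alpha_t+\theta\alpha_t^\circ$, where $\alpha_t^\circ$ is a finitely supported probability measure on $U_\circ$ with mean $w_t$. For $t\in S$ let $\alpha'_t$ be the point mass at $u_t^*$. Then
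\begin{equation}\label{e:offset}
\Pi(\bar\alpha'\one_{S^c}+o)=(1-\theta)\Pi\bar\alpha .
\end{equation}

Apply Lemma \ref{l:near} to $\alpha'$ to obtain $u'$, and note that $u'-\bar\alpha'$ vanishes on $S$. For $q\in E^m$ define $u(q)_t=\gamma_j(q_t)$ on $S_j$ and $u(q)_t=u'_t$ off $S$. By \eqref{e:offset}, Lemma \ref{l:switch} and \eqref{e:coercive},
\begin{align*}
\ip q{u(q)-(1-\theta)\bar\alpha}&=\ip q{u'-\bar\alpha'}+\sum_j\sum_{t\in S_j}\ip{q_t}{\gamma_j(q_t)-o_j}\\
&\ge(\rho/2-18m\delta)\|q\|_1-CT .
\end{align*}
This is positive for all large $q$. So the continuous map $q\mapsto\Pi(u(q)-(1-\theta)\bar\alpha)$ has a zero in $E^m$, and we let $u$ be the corresponding control. The total change in $\mathcal L$ is at most $2\theta T+4|S|+2(n+m\ell+2)\le C_0\vartheta$.
\end{proof}

\subsection{Step 3}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\mathcal V$ be the convex set of relaxed controls with $\sum_t\int|w-u^*_t|_\infty\,d\alpha_t\le2k$. Put $\Gamma(\alpha)=G(u^*)+\sum_t\int a_t\,d\alpha_t$.

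Here and in the definition of $R$, the state constraint components are compared through their increments. That is, $R(s)$ bounds $|G(u)-\Gamma(u)|_\infty$ whenever $u_t\in U_t$ and $\sum_t|u_t-u_t^*|_\infty\le s$; explicitly, the expression $G(u)$ in the supremum defining $R$ is to be read as $G(u)-G(u^*)$.

No $\alpha\in\mathcal V$ with $\bar\alpha\perp\F$ has all components of $\Gamma(\alpha)$ below $-\mathcal R_k$. Otherwise Proposition \ref{p:exact} would give $u\perp\F$ with $u_t\in U_t$,
\[
\sum_t|u_t-u_t^*|_\infty\le2k+C_0\vartheta,\qquad|\Gamma(u)-\Gamma(\alpha)|_\infty\le C_0\vartheta\sigma .
\]
All components of $G(u)$ would then be negative, so $u$ would be feasible and cheaper than $u^*$.

Let $\Pi_\F$ be the orthogonal projection onto $\F$. We have shown that the convex set $\{(\Gamma(\alpha)+\mathcal R_k\one,\Pi_\F\bar\alpha):\alpha\in\mathcal V\}$ misses the product of the open negative orthant with $\{0\}$. Separation gives $\lambda=(\eta,\mu_1,\dots,\mu_T)\ge0$ and $q\in\F$, not both zero, with
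\begin{equation}\label{e:separation}
\ip q{\bar\alpha}-\ip\lambda{\Gamma(\alpha)}\le\mathcal R_k|\lambda|_1\qquad(\alpha\in\mathcal V).
\end{equation}
Since $0$ is interior to each $\conv U_t$, for small $\theta,s>0$ there is $\alpha\in\mathcal V$ with $\bar\alpha=(1-\theta)u^*+\theta sq$. As $\ip q{u^*}=0$, the case $\lambda=0$ would force $q=0$. So we may normalize $|\lambda|_1=1$, which gives \ref{c:sign} and \ref{c:norm}.

Define $p_t$ by \ref{c:adj} and \ref{c:trans}. For the vectors $z_s$ in the definition of $a_t(w)$,
\[
\ip{p_{s+1}}{z_{s+1}}-\ip{p_s}{z_s}=\eta\ip{d_xc_s}{z_s}+\ip{\mu_s}{Dg_sz_s}\qquad(t<s<T).
\]
Summing over $s$ and using \ref{c:trans}, we find
\[
H_t(w)-H_t(u_t^*)=\ip{q_t}{w-u_t^*}-\ip\lambda{a_t(w)} .
\]
Let $|I|\le k$. Apply \eqref{e:separation} to the control equal to arbitrary $w_t\in U_t$ on $I$ and to $u^*$ elsewhere. Taking suprema gives
\[
\sum_{t\in I}\Delta_t-\sum_t\ip{\mu_t}{g_t(x_t^*)}\le\mathcal R_k .
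\]
Since $\Delta_t\ge0$ and $\ip{\mu_t}{g_t(x_t^*)}\le0$, this proves \ref{c:max} and \ref{c:slack}.
\end{proof}

\subsection{The rate}

\begin{proof}[Proof of Theorem \ref{t:rate}]
The map $A_t$ is the restriction of $\tilde A_t=I+hD_xv_t$, so products of consecutive $\tilde A_t$ are bounded by $e^B$. The maps $b_t$ and $c_t(x_t^*,\cdot)$ are $Ch$-Lipschitz. Hence we may take $\sigma=Ch$.

Let $u_t\in U_t$, $s_t=|u_t-u_t^*|_\infty$ and $s=\sum_ts_t$. By Gronwall's inequality, $y_t=x_t-x_t^*$ satisfies $|y_t|\le Chs$. All states lie within distance $B$ of $\bar x$, hence in a fixed compact subset of $M$. On that set the normal component of a chord is at most $C$ times its squared length. Thus $|f_t(x_t^*,u_t)-x_{t+1}^*-b_t(u_t)|\le Ch^2s_t^2$, and Taylor's formula gives
\[
|y_{t+1}-\tilde A_ty_t-b_t(u_t)|\le Ch(|y_t|+s_t)|y_t|+Ch^2s_t^2 .
\]
These errors sum to at most $C(hs)^2$. So $|y_t-z_t(u)|\le C(hs)^2$, with $z_t(u)$ as in the proof of Lemma \ref{l:near}. The same expansion of $hl_t$, $c_T$ and $g_t$ gives
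\[
\Bigl|G(u)-G(u^*)-\sum_ta_t(u_t)\Bigr|_\infty\le C(hs)^2,
\]
that is, $R(s)\le C(hs)^2$.

Since $1\le\vartheta\le2T$, we have $\sqrt{\vartheta T/2}\le k\le2\sqrt{\vartheta T}$, and so $\mathcal R_k\le C\vartheta/T$. Averaging \ref{c:max} over all sets of $k$ instants gives $\sum_t\Delta_t\le(T/k)\mathcal R_k\le C\sqrt{\vartheta/T}$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(a) Take $M=\R^2$, $x_0=0$ and $x_{t+1}=x_t+hu_t$. Writing $x_T=(X,Y)$, we minimize
\[
J=2h\sum_t\bigl(1-(u_t^1)^2\bigr)-2X+3Y^2\quad\text{subject to}\quad X-Y^2\le0 .
\]
A fixed cutoff away from $[-1,1]^2$ makes the data bounded. Let $L=T/(\ell+1)$, let $\Omega_1$ consist of the nonzero multiples of $L$, and let $\Omega_2=\emptyset$. The frequency constraints say that $u^1$ has the same sum $s$ over each residue class modulo $\ell+1$. Then $X=s/L$.

Each class has an odd number $L$ of elements, so on each class $\sum(1-(u_t^1)^2)\ge\sum(1-|u_t^1|)\ge(1-|s|)_+$. With $Y^2\ge X$ this gives
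\[
LJ\ge2(1-|s|)_++\max\{s,-2s\}\ge1 .
\]
Equality throughout holds exactly when $s=1$, $Y^2=1/L$ and all $u_t^1=\pm1$. These conditions can be met, so they describe the optimal controls.

Write $\mu=\mu_T$. The adjoint is constant and equals $p=(2\eta-\mu,\,-2Y(3\eta-\mu))$. Choose $w\in\{-1,1\}^2$ with $\ip pw=|p|_1$. Both $u^*$ and the constant sequence $w$ are orthogonal to $q$, and both have zero running cost. Therefore
\[
\sum_t\Delta_t\ge|p|_1-\ip p{x_T^*}\ge(1-L^{-1/2})|p|_1\ge\frac{1-3^{-1/2}}{\sqrt L}\bigl(|2\eta-\mu|+|3\eta-\mu|\bigr).
\]
As $1=\eta+\mu=3(3\eta-\mu)-4(2\eta-\mu)$, the last bracket is at least $1/4$. This proves (a).

(b) There is a unit vector $a$ such that $\ip a\cdot$ is constant on each path component of $U$. Its finitely many values generate a field $\mathbb K$ over $\mathbb Q$, and the algebraic elements of $\mathbb K$ form a number field $\mathbb K_0$. Let $T\ge5$ be a prime that is unramified in $\mathbb K_0$. Then $1+z+\dots+z^{T-1}$ is irreducible over $\mathbb K_0$, by Eisenstein's criterion after the substitution $z\mapsto z+1$. It is also irreducible over $\mathbb K$, because its monic factors have algebraic coefficients.

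Forbid the frequencies $\pm1$ in every component. For a feasible $u$, the polynomial $\sum_t\ip a{u_t}z^t\in\mathbb K[z]$ vanishes at a primitive $T$th root of unity. So $\ip a{u_t}$ is constant in $t$. Take the dynamics $x_{t+1}=x_t$ on $\R$, no state constraints, and
\[
J=h\sum_t\cos(4\pi t/T)\ip a{u_t}.
\]
Every feasible control has cost zero, so any constant control $u^*$ is optimal. Here $\eta=1$ and $H_t(w)=\ip{q_t-h\cos(4\pi t/T)a}w$, whence $\sum_tH_t(u_t^*)=0$. For a small fixed $c>0$, the points $w_t=-2c\cos(4\pi t/T)a$ lie in $\conv U$ and form a sequence orthogonal to $q$. Since $H_t$ is linear, $\sum_t\Delta_t\ge\sum_tH_t(w_t)=c$.
\end{proof}

\bigskip
\noindent\textbf{Correction to a display in \S\ref{sec:setup}.} The term $-G(u^*)$ is missing from the displayed definition of $R$. The definition used in all statements and proofs is
\[
R(s)=\sup\Bigl\{\Bigl|G(u)-G(u^*)-\sum_ta_t(u_t)\Bigr|_\infty:\ u_t\in U_t,\ \sum_t|u_t-u_t^*|_\infty\le s\Bigr\}.
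\]

\end{document}
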